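# Reduced-Memory Least Squares at the Rate of the Best Diagonal-Plus-Low-Rank Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a one-pass method for linear regression in dimension $p$ that stores $O(m)$ vectors and competes with every diagonal-plus-rank-$m$ preconditioner. This family contains the Hessian estimates of L-BFGS and of reduced Kalman-based Stochastic Gradient Descent. It is not convex, and existing preconditioning guarantees optimize either the diagonal or the low-rank part, which can be worse than the joint optimum by an unbounded factor. Let $\tau_m$ be the smallest trace condition number that the family achieves. For $m$ at least logarithmic, our method finds a diagonal-plus-rank-$O(m)$ preconditioner within logarithmic factors of $\tau_m$ from $\tilde O(\sqrt{p\tau_m}+m^2)$ observations. The first term is what accelerated stochastic gradient descent needs when it is handed the optimal preconditioner. The method then attains the risk of ordinary least squares, including the leading constant. We assume a fourth-moment bound, and no incoherence, eigengap or identifiability condition. In particular, on every $m$-factor model, $O(mp)$ memory reduces the effect of conditioning to logarithmic factors.

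## 1. Introduction

Suppose that independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$ arrive in a stream, and that we wish to solve

$$\min_\beta\ \mathbb E\left[(Y-X'\beta)^2\right].\tag{1}$$

Write $Q=\mathbb E[XX']$, and let $Q_d$ be its diagonal part. Kalman-based Stochastic Gradient Descent (k-SGD) is insensitive to the conditioning of $Q$, but it stores a $p\times p$ matrix [17]. Wang and Patel [22] sought the same robustness from a diagonal matrix and the last $m$ observations. They proved an $O(1/k)$ rate for this reduced k-SGD, provided that its step size exceeds $\lambda_{\max}(Q_d)/(2\lambda_{\min}(Q))$. Conditioning thus returns through the step size. This leaves open how much of it a diagonal and $m$ vectors can remove, and whether a streaming method can remove that much.

To make the question precise, define

$$\mathcal P_m=\{D+\Gamma\succ0:\ D\succ0\text{ diagonal},\ \Gamma=\Gamma',\ \operatorname{rank}\Gamma\le m\},$$

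$$\tau(P)=\frac{\operatorname{tr}(P^{-1}Q)}{\lambda_{\min}(P^{-1}Q)},\qquad \tau_m=\inf_{P\in\mathcal P_m}\tau(P)\ \ge p.\tag{2}$$

The correction $\Gamma$ may be indefinite. Hence $\mathcal P_m$ contains every reduced k-SGD matrix built from $m$ observations, and every L-BFGS matrix built from $m/2$ pairs and a diagonal initial matrix. If $P$ is given and $X$ has bounded kurtosis, accelerated SGD reaches the statistical rate after $\tilde O(\sqrt{p\,\tau(P)})$ observations [9]. Our target is therefore $\sqrt{p\tau_m}$, without knowledge of $Q$ and without room to store an estimate of it.

Earlier work falls into three groups: (1) methods that compete with the best diagonal preconditioner, or the best member of another convex family [7, 10, 12]; (2) methods that remove the largest eigenvalues of $Q$ in a given scaling of the features [4, 5, 8]; (3) Kalman filters that fit a diagonal-plus-low-rank matrix recursively, without a guarantee against the best such matrix [2, 13]. The first two groups use exact gradients or repeated access to the data. A recent preprint combines momentum with memory-constrained preconditioning under spectral and source conditions [18]. Choosing the two parts jointly is difficult even when $Q$ is known. Finding an exact decomposition of minimum rank is NP-hard [21], and the standard guarantee for its trace relaxation assumes incoherence [19].

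We reach the target by allowing the rank to grow by a constant factor. Our contributions are the following.

1. We find a member of $\mathcal P_{O(m)}$ whose trace condition number is within logarithmic factors of $\tau_m$, using $O(mp)$ memory and $\tilde O(\sqrt{p\tau_m}+m^2)$ observations (Theorem 1).
2. With the same memory and burn-in, we obtain an estimator that matches the risk of ordinary least squares (Theorem 2). Its step sizes are computed from the data, and $\tau_m$ is not an input.

## 2. Method & Algorithms

We write $\|v\|_H^2=v'Hv$ and $|v|$ for the Euclidean norm, and $c$ denotes absolute constants. The inputs are the memory parameter $m$, a failure probability $\delta\le1/2$, a kurtosis bound $\mu$, and a bound $\kappa$ on the conditioning (see §3). Only the logarithm of $\kappa$ is used.

The basic routine solves $(A+B)w=g$. Here $A=\mathbb E[xx']$ is seen only through a stream of vectors $x$, and $B\succeq0$ is known. The routine combines acceleration as in [9] with a recursively updated residual as in [15]. It is linear in $g$. When $g$ is a matrix, all columns share the same observations.

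> **Algorithm 1:** $\operatorname{Solve}(g;B,P,\bar\tau,\epsilon)$
>
> 1. Set $\nu=9\mu p/\epsilon^2$, $\gamma=1/(4\nu+18\mu\bar\tau)$, $\alpha=\gamma/\nu$ and $\theta=\sqrt\alpha/2$.
> 2. Set $w=v=0$ and $r=g$.
> 3. Repeat $\lceil(5/\theta)\log(18p/\epsilon^2)\rceil$ times: read a new $x$ and set, in order,
> $$y\leftarrow x(x'v)+Bv,\quad w\leftarrow w+v,\quad r\leftarrow r-y,\quad v\leftarrow(1-2\theta)v+P^{-1}(\alpha r-\gamma y).$$
> 4. Return $w$.

Next we choose the diagonal. For a diagonal $C\succ0$, rescale the stream to $x=C^{1/2}X$, whose second moment is $A=A(C)=C^{1/2}QC^{1/2}$. We want a $C$ for which $A$ has only $O(m)$ large and $O(m)$ small eigenvalues. With $G=(I+A)^{-1}$ and a logarithmic integer $L$, give each coordinate an upper and a lower score:

$$u_j(A,\lambda)=[A(A+\lambda I)^{-1}]_{jj},\quad d(A,\lambda)=\sum_ju_j(A,\lambda),\qquad \ell_j=[G^{2L}]_{jj},\quad N=\sum_j\ell_j.\tag{3}$$

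The $u_j$ are ridge leverage scores [3]. Their sum $d$ is a soft count of the eigenvalues above $\lambda$, and $N$ is a soft count of the small eigenvalues.

We start from the sample diagonal, as reduced k-SGD does. We then raise $C_{jj}$ whenever the lower score is large relative to the upper score. This ratio test is modeled on Young's method for mixed packing and covering [23]. We estimate the lower scores by filtering random vectors, an idea used in adaptive multigrid [1].

The parameters are

$$\Lambda=1+\log(1+2p\kappa),\quad L=\lceil\log_2(p\Lambda/\delta)\rceil,\quad T=\lceil10^6\Lambda L^2\rceil,\quad R=200L,\quad h=\frac1{600L},$$

$$\epsilon_0^2=\frac{\delta}{10^7LT},\quad M=c_1m,\quad M_1=c_2m,\quad n_0=\lceil c_3\mu(p+m^2)T/\delta\rceil,$$

where $c_1,c_2,c_3$ are large absolute integers, chosen in this order. A *batch* is $n_0$ new observations. Its sample second moment $\hat A$ is never stored. Every $z_k$ and $Z_i$ has independent standard normal entries, and all sums are accumulated term by term.

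> **Algorithm 2:** Learning the preconditioner
>
> 1. Let $C^{-1}$ be the diagonal of the sample second moment of one batch of $X$'s. From now on, read the stream as $x=C^{1/2}X$ with the current $C$.
> 2. Repeat the following round.
>    - (a) Over one batch, form the $p\times M$ matrix $F=(n_0M)^{-1/2}\sum_kx_kz_k'$.
>    - (b) Let $\lambda$ be the least point of the grid $\{3\cdot2^ip/m:i\ge0\}$ with $d(FF',\lambda)\le32m$. Set $\hat u_j=u_j(FF',\lambda)$, $J=I+FF'/\lambda$ and $\bar\tau=10^6L\lambda m$.
>    - (c) Form the $p\times M$ matrix $U=(RM)^{-1/2}\sum_{i=1}^RS_iZ_i$, where each $S_i$ consists of $L$ successive calls of $\operatorname{Solve}(\cdot\,;I,J,\bar\tau,\epsilon_0)$. Set $\hat\ell_j=[UU']_{jj}$ and $\hat N=\sum_j\hat\ell_j$.
>    - (d) If $\hat N\le10^5m$, go to line 3. Otherwise multiply $C_{jj}$ by $1+h$ for every $j$ with $\hat\ell_j/\hat N\ge\hat u_j/(64m)$.
> 3. For $i=1,\dots,R$, start from $V=0$ and repeat $\lceil20\Lambda\rceil$ times, each time with a new batch,
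> $$V\leftarrow V+\operatorname{Solve}\big(U-(\hat A+UU')V;\ UU',\ J/(4L),\ \bar\tau,\ \epsilon_0\big).$$
> With one more batch, find a basis $V_i$ of the range of $V$ such that $V_i'\hat AV_i=I$.
> 4. Alongside line 3, accumulate the $p\times M_1$ matrix $W=(2/(RM_1))^{1/2}\sum_iV_iZ_i$.
> 5. Return $\hat P^{-1}=C^{1/2}(8LJ^{-1}+2WW')C^{1/2}$ in factored form, and $\hat\tau=\bar\tau+16M$.

In the original coordinates, $J$ is a diagonal plus $M$ outer products, like the reduced k-SGD matrix. It removes the large eigenvalues, and $W$ removes the small ones.

Finally, we estimate $\beta$ by approximate Newton steps on growing samples, in the manner of [6]:

$$\beta\leftarrow\beta+\operatorname{Solve}\Big(\frac1b\sum_{i=1}^bX_i(Y_i-X_i'\beta);\ 0,\ \hat P,\ \hat\tau,\ \epsilon\Big).\tag{4}$$

Each step reads new, unscaled observations. Given a budget $n$, a starting point $\beta_0$ and a tolerance $\eta\in(0,1]$, the estimator $\hat\beta_n$ has three stages.

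- Run Algorithm 2.
- Take steps $k=1,\dots,\bar k$ with $\epsilon=1/4$ and $b=\lceil64\mu p+2^{k-\bar k}\eta n/16\rceil$. Here $\bar k$ is the largest integer for which these steps read at most $\eta n/4$ observations.
- Take one step with $\epsilon=\eta^2/200$ and $b=\lceil(1-\eta/2)n\rceil$.

If the budget runs out or a step is undefined, return $\beta_0$.

## 3. Analysis of Convergence

The analysis has two main steps. First, a potential function shows that the ratio test leaves only $O(m)$ small eigenvalues within $T$ rounds. Second, the test never creates more than $O(m)$ large ones. To prove this, we compare $C$ with a near-optimal diagonal and charge each coordinate that overshoots it to the last round in which it was raised. We never try to recover the optimal diagonal, which is why no identifiability condition is needed.

**Assumption 1** *The pairs $(X_k,Y_k)$ are independent copies of $(X,Y)$, $\mathbb E Y^2<\infty$, and the minimizer $\beta_*$ of (1) satisfies $\sigma^2:=p^{-1}\mathbb E[(Y-X'\beta_*)^2X'Q^{-1}X]<\infty$.*

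**Assumption 2** *$Q\succeq Q_d/\kappa\succ0$.*

**Assumption 3** *$\mathbb E(v'X)^4\le\mu(v'Qv)^2$ for all $v\in\mathbb R^p$.*

The assumptions of [22] imply these, with $\sigma^2$ the noise variance, $\kappa=\lambda_{\max}(Q_d)/\lambda_{\min}(Q)$ and some finite $\mu$. Gaussian features satisfy Assumption 3 with $\mu=3$. We count memory in real numbers and assume exact arithmetic.

**Theorem 1** *Let Assumptions 1–3 hold and let $L\le m\le p$. Algorithm 2 stores $O(mp)$ numbers. With probability at least $1-\delta$, it stops after at most*

$$n_*=c\,\frac{\mu\Lambda^2L^8}{\delta}\left(\sqrt{p\,\tau_m}+m^2\right)\tag{5}$$

*observations, at an amortized cost of $O(m^2p)$ operations each, and returns $\hat P\in\mathcal P_{cm}$ with*

$$\hat P\preceq Q,\qquad \operatorname{tr}(\hat P^{-1}Q)\le\hat\tau\le c\,\Lambda L^3\,\tau_m.\tag{6}$$

Since $\tau_m$ is nonincreasing in $m$, a smaller $m$ can be rounded up to $L$. The term $m^2$ is dominated when $m\le\sqrt p$. The learned preconditioner gives the following risk bound.

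**Theorem 2** *In the setting of Theorem 1, let $\mathcal D$ be the event on which its conclusions hold. If $n\ge c\,n_*/\eta^6$, then*

$$\Big(\mathbb E\big[\|\hat\beta_n-\beta_*\|_Q^2\,1_{\mathcal D}\big]\Big)^{1/2}\le(1+\eta)\,\sigma\sqrt{\frac pn}+\exp\Big(-\frac{\eta n}{c\,n_*}\Big)\|\beta_0-\beta_*\|_Q.\tag{7}$$

*The estimator makes one pass and stores $O(mp)$ numbers.*

Under Gaussian noise, no estimator has worst-case risk below $\sigma^2p/n$, whatever its memory [14].

## 4. Examples

Suppose that $Q$ or $Q^{-1}$ is within a constant factor, in the semidefinite order, of a member of $\mathcal P_m$. This covers every $m$-factor model, with arbitrary loadings and arbitrary positive idiosyncratic variances. Then $\tau_m=O(p)$. For fixed $\mu,\delta$ and $L\le m\le\sqrt p$, we get $n_*=p\cdot\operatorname{polylog}(p\kappa)$. The full filter also needs about $p$ observations, and it stores order $p^2$ numbers.

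A single factor already shows that the two parts must be chosen jointly. Let $p\ge8$ be even and $0<s<1$. Let $Q$ be block diagonal, with blocks $I$ and $\mathbf 1\mathbf 1'+sI$ of size $p/2$. Then $\tau_1=p$, and we may take $\kappa=2/s$.

*The best diagonal alone fails.* Let $D\preceq Q$ be diagonal. Testing on differences of coordinate vectors gives $D_{jj}\le2s$ throughout the second block. Hence $\tau_0\ge p/(4s)$.

*The best correction of $Q_d$ fails.* Let $P=tQ_d+\Gamma$ with $t>0$ and $\operatorname{rank}\Gamma\le p/8$. Reduced k-SGD uses a sample version of this diagonal. On $\ker\Gamma$, the ratio $v'Qv/v'Pv$ equals $1/t$ on a subspace of the first block of dimension at least $3p/8$. It is at most $s/t$ for some vector in the second block. Hence $\tau(P)\ge3p/(8s)$.

For either choice the accelerated bound $\sqrt{p\,\tau(P)}$ is at least $p/(2\sqrt s)$, while (5) is $p\cdot\operatorname{polylog}(p/s)$.

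## 5. Conclusion and Future Goals

Up to logarithmic factors and an additive $m^2$, a streaming method with $O(m)$ vectors achieves the accelerated rate of the best diagonal-plus-rank-$m$ preconditioner. The result is theoretical. The constants and logarithmic powers are large, and we have run no experiments. Three tasks remain:

1. reduce these factors far enough to obtain a practical method;
2. remove the term $m^2$ and the requirement $m\ge L$;
3. extend the result to block-diagonal scalings and to generalized linear models.

## References

[1] M. Brezina, R. Falgout, S. MacLachlan, T. Manteuffel, S. McCormick, and J. Ruge. Adaptive smoothed aggregation (αSA). *SIAM J. Sci. Comput.*, 2004.

[2] P. Chang, G. Durán-Martín, A. Shestopaloff, M. Jones, and K. Murphy. Low-rank extended Kalman filtering for online learning of neural networks from streaming data. *CoLLAs*, 2023.

[3] M. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*, 2017.

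[4] M. Dereziński, C. Musco, and J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. *SODA*, 2025.

[5] Z. Frangella, J. Tropp, and M. Udell. Randomized Nyström preconditioning. *SIAM J. Matrix Anal. Appl.*, 2023.

[6] R. Frostig, R. Ge, S. Kakade, and A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.

[7] W. Gao, Y.-C. Chu, Y. Ye, and M. Udell. Gradient methods with online scaling. *COLT*, 2025.

[8] A. Gonen, F. Orabona, and S. Shalev-Shwartz. Solving ridge regression using sketched preconditioned SVRG. *ICML*, 2016.

[9] P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.

[10] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian. Structured semidefinite programming for recovering structured preconditioners. *NeurIPS*, 2023.

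[11] V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.

[12] F. Kunstner, V. Portella, M. Schmidt, and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. *NeurIPS*, 2023.

[13] M. Lambert, S. Bonnabel, and F. Bach. The limited-memory recursive variational Gaussian approximation (L-RVGA). *Statistics and Computing*, 2023.

[14] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 2022.

[15] L. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

[16] R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 2016.

[17] V. Patel. Kalman-based stochastic gradient method with stop condition and insensitivity to conditioning. *SIAM J. Optim.*, 2016.

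[18] Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755, 2026.

[19] J. Saunderson, V. Chandrasekaran, P. Parrilo, and A. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.*, 2012.

[20] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[21] L. Tunçel, S. Vavasis, and J. Zhou. Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. *Found. Comput. Math.*, published online 2023.

[22] J. Wang and V. Patel. Reduced-memory Kalman based stochastic gradient descent. *OPT2020 Workshop on Optimization for Machine Learning*, 2020.

[23] N. Young. Sequential and parallel algorithms for mixed packing and covering. *FOCS*, 2001.

## Appendix A. Explicit error formula for the solver

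Assumption 3 is preserved by linear maps of $X$. By the Cauchy–Schwarz inequality, it implies that for fixed $v$ the vector $\zeta=(xx'-A)v$ satisfies

$$\mathbb E\zeta=0,\qquad\mathbb E\zeta\zeta'\preceq\mu\,(v'Av)\,A.\tag{8}$$

**Lemma 3** *Let $H=A+B$, $0\prec P\preceq H$, $\operatorname{tr}(P^{-1}H)\le\bar\tau$ and $0<\epsilon\le1$. Algorithm 1 reads at most $c\mu(\sqrt{p\bar\tau}/\epsilon+p/\epsilon^2)\log(2p/\epsilon)$ observations. It returns $w=H^{-1}(g+\xi-r)$, where $\xi$ and $r$ are linear in $g$, $\mathbb E\xi=0$, and*

$$\mathbb E\xi\xi'\preceq\frac{4\epsilon^2}{9p}\|g\|_{H^{-1}}^2A,\qquad\mathbb E\|r\|_{H^{-1}}^2\le\Big(\frac{\epsilon^2}{9p}\Big)^2\|g\|_{H^{-1}}^2.\tag{9}$$

*In particular, $\mathbb E\|w-H^{-1}g\|_H^2\le\epsilon^2\|g\|_{H^{-1}}^2$.*

**Proof** The count follows from $1/\theta=2\sqrt{\nu(4\nu+18\mu\bar\tau)}$. At step $k$ we have $y_k=Hv_k+\zeta_k$, with $\zeta_k$ as in (8). Summing over $k$ gives $Hw=g-r+\xi$, where $\xi=-\sum_k\zeta_k$.

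Change coordinates so that $P=I$. Every eigenvalue $a$ of $H$ then lies in $[1,\bar\tau]$. The parameters satisfy $\alpha=4\theta^2$, $2\alpha\le\gamma\le\theta\le1/36$ and $\gamma a\le1/18$. For the components $(r,v)$ along an eigenvector, put

$$E_a(r,v)=\alpha r^2-(\theta+2\alpha a)rv+av^2.$$

Since $\theta+2\alpha a\le\sqrt{\alpha a}$, we have $E_a\ge\alpha r^2/2$.

Let $s=r-av$, $b=\theta+\alpha a$ and $q=2\theta+\gamma a$, so that $2b\le q\le1/2$. Without noise, a step maps $(r,v)$ to $(s,(1-q)v+\alpha s)$. The values of $E_a$ before and after the step are

$$E_a=\alpha s^2-\theta sv+a(1-b)v^2,\qquad E_a^+=\alpha(1-b)s^2-(1-q)\theta sv+a(1-q)^2v^2.$$

Therefore $E_a-E_a^+\ge\alpha\theta s^2-q\theta|sv|+aqv^2$. Because $\theta q\le\alpha a$, we have $q\theta|sv|\le\frac12\alpha\theta s^2+\frac12aqv^2$. Also $E_a\le\frac54(\alpha s^2+av^2)$. It follows that

$$E_a-E_a^+\ge\tfrac25\theta E_a+\tfrac12\gamma a^2v^2.$$

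Let $\mathcal E$ be the sum of $E_a/a$ over an eigenbasis. The noise adds the mean-zero vector $-(\zeta,(\alpha+\gamma)\zeta)$ to $(r,v)$. The cross term of $\mathcal E$ is nonpositive on this vector. By (8), the noise therefore raises the conditional mean of $\mathcal E$ by at most

$$\mu\big(\alpha p+\tfrac94\gamma^2\bar\tau\big)\|v\|_H^2\le\tfrac14\gamma\|v\|_H^2.$$

Hence

$$\mathbb E\mathcal E_{k+1}\le(1-\tfrac25\theta)\,\mathbb E\mathcal E_k-\tfrac14\gamma\,\mathbb E\|v_k\|_H^2,\qquad\mathcal E_0=\alpha\|g\|_{H^{-1}}^2.$$

The geometric decay gives the bound on $r$. Summing gives $\sum_k\mathbb E\|v_k\|_H^2\le4\|g\|_{H^{-1}}^2/\nu$. The $\zeta_k$ are martingale differences, so (8) gives the bound on $\xi$. The last claim follows from $\operatorname{tr}(H^{-1}A)\le p$ and Minkowski's inequality. ∎

## Appendix B. The Proof of Theorems 1 and 2

Fix $P_*=D_*+\Gamma_*\in\mathcal P_m$, scaled so that

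$$P_*\preceq Q,\qquad\operatorname{tr}(P_*^{-1}Q)\le2\tau_m.\tag{10}$$

Let $K=2\cdot10^5T$, and let $\lambda_*$ be the least grid point that is at least $4K\tau_m/m$. Then $\lambda_*m\le8K\tau_m$. We call an event *likely* if its conditional probability, given the past, is at least $1-\delta/(10T)$. Lemmas 4–9 are proved in Appendices C and D.

**Proof of Theorem 1** Number the rounds $t=0,1,\dots$, and write $A_t=A(C_t)$. By (16), it is likely that

$$[A_0]_{jj}\le2\ \text{ for all }j,\qquad\lambda_{\min}(A_0)\ge1/(2p\kappa).\tag{11}$$

We assume (11) from now on. Its second bound persists in later rounds, since $C_t$ increases.

In round $t$, let $\Delta_j$ be the average over $i\le R$ of the squared norm of row $j$ of $S_i-G^L$. Put $\omega_t=\sum_j\Delta_j/(N+1)$. Call the round *good* if all of the following hold:

- $d(A_t,\lambda_*)\le4m$;
- the conclusions of Lemma 7;
- the conclusions of Lemma 9 for $U$, with $S_*=G^L$ and $\Sigma=R^{-1}\sum_iS_iS_i'$;
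- $\omega_0+\dots+\omega_t\le10^{-5}$.

*Step 1: the estimated scores.* In a good round, $\Sigma_{jj}/2\le\hat\ell_j\le2\Sigma_{jj}$. Hence

$$\hat\ell_j\le4\ell_j+4\Delta_j,\qquad\ell_j\le4\hat\ell_j+2\Delta_j.\tag{12}$$

Suppose that the round does not exit, and let $\mathcal I$ be the set of raised coordinates. Summing the second inequality gives $N+1\le10\hat N$. Since $\sum_j\hat u_j\le32m$, the test gives $\sum_{j\in\mathcal I}\hat\ell_j\ge\hat N/2$. The first inequality now gives

$$\sum_{j\in\mathcal I}\ell_j\ge\hat N/8-\omega_t(N+1)\ge(N+1)/100.\tag{13}$$

*Step 2: few large eigenvalues.* Let $t<T$, and suppose that all earlier rounds were good and did not exit. We show that $d(A_t,\lambda_*)\le4m$. Write $u_j(t)=u_j(A_t,\lambda_*)$, and split the coordinates into three groups.

Coordinates that were never raised have $u_j(t)\le2/\lambda_*$, by Lemma 4(a) and (11). They contribute at most $m$.

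Coordinates with $[C_tD_*]_{jj}\le2K$ contribute at most $m+4K\tau_m/\lambda_*\le2m$, by Lemma 4(c).

For each remaining coordinate $j$, let $s=s(j)<t$ be the last round in which it was raised. Then $[C_t]_{jj}\le2[C_s]_{jj}$, and so $[C_sD_*]_{jj}\ge K$. Use, in order, Lemma 4(b), Lemma 7, the test in round $s$, and (12):

$$u_j(t)\le2u_j(s)\le8\hat u_j(s)\le512m\,\frac{\hat\ell_j(s)}{\hat N_s}\le2048m\,\frac{\ell_j(s)+\Delta_j(s)}{\hat N_s}.$$

Lemma 5 gives

$$\ell_j(s)\le8\pi_j(C_s)+f_j(C_s)\le16\pi_j(C_t)+f_j(C_s).$$

The terms $\pi_j(C_t)$ all refer to the same round, so they sum to at most $m$. We sum the other terms separately for each $s$. Using $\hat N_s>10^5m$ and $N_s+1\le10\hat N_s$, the third group contributes at most

$$2048m\Big(\frac{16}{10^5}+10\sum_{s<t}\Big(\frac2K+\omega_s\Big)\Big)\le2048m\cdot\frac{36}{10^5}<m.$$

The three groups total at most $4m$.

*Step 3: termination.* Let $\Phi$ be the potential of Lemma 6. By that lemma and (13), a good round that does not exit lowers $\Phi$ by at least

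$$\frac{hN}{100}-3Lh^2N=\frac{hN}{200}\ge\frac{h\Phi}{200\Lambda}.$$

By (13), such a round also starts with $\Phi\ge N/(2L)\ge1/(200L)$. Initially $\Phi\le p\Lambda$. So if rounds $0,\dots,t$ are good and do not exit, then

$$t\le\frac{200\Lambda}{h}\log(200p\Lambda L)<T-1.$$

*Step 4: the remaining small eigenvalues.* Suppose that the exit round is good. There $\operatorname{tr}\Sigma\le2\hat N\le2\cdot10^5m$, so Lemma 9(b) applies when $c_1$ is large. Since $G^{2L}\succeq I-2LA$, it gives

$$UU'\succeq\tfrac34G^{2L}-\tfrac14I\succeq\tfrac12I-\tfrac32LA.$$

Put $H=A+UU'$. Then $I\preceq3LH$, and so $J\preceq I+A\preceq4LH$. By Lemma 7, $4L\operatorname{tr}(J^{-1}H)\le4L(512\lambda m+10^5m)\le\bar\tau$. Thus Lemma 3 applies to the calls in line 3.

Fix $q\in\mathbb R^M$ and let $v_*=H^{-1}Uq$. By linearity, $v=Vq$ is updated by a solver call with input $-H(v-v_*)-(\hat A-A)v$. By (8),

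$$\mathbb E\|(\hat A-A)v\|_{H^{-1}}^2\le\frac{\mu p}{n_0}\,\mathbb E\|v\|_A^2.$$

Both $\epsilon_0$ and $\sqrt{\mu p/n_0}$ are at most $10^{-4}$. So the error $\rho_k=(\mathbb E\|v-v_*\|_H^2)^{1/2}$ after $k$ updates satisfies

$$\rho_{k+1}\le10^{-4}\rho_k+2\cdot10^{-4}\big(\rho_k+\|v_*\|_A\big).$$

By (11), $\rho_0^2\le(1+2\cdot10^5mp\kappa)\|v_*\|_A^2$. After $\lceil20\Lambda\rceil$ updates, therefore,

$$\mathbb E\|Vq-v_*\|_A^2\le10^{-5}\|v_*\|_A^2.\tag{14}$$

Let $\Pi_*$ and $\Pi_i$ be the orthogonal projectors onto the ranges of $A^{1/2}H^{-1}U$ and $A^{1/2}V_i$. By (14), $\mathbb E|(\Pi_i\Pi_*-\Pi_*)v|^2\le10^{-5}|v|^2$ for every $v$. By (16) and (17), it is likely for each $i$ that

$$\Pi_i/2\preceq A^{1/2}V_iV_i'A^{1/2}\preceq2\Pi_i.$$

The columns of $\sqrt{M_1}A^{1/2}W$ then have a conditional covariance that dominates $R^{-1}\sum_i\Pi_i$ and has trace at most $4M$. Apply Lemma 9 with $S_i=\Pi_i\Pi_*$ and $S_*=\Pi_*$. For large $c_2$, it is likely that

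$$A^{1/2}WW'A^{1/2}\succeq\tfrac34\Pi_*-\tfrac14I,\qquad\operatorname{tr}(W'AW)\le8M.$$

Let $\tilde U=A^{-1/2}U$, whose range is that of $\Pi_*$. Then

$$4L\,A^{1/2}J^{-1}A^{1/2}\succeq A^{1/2}H^{-1}A^{1/2}=(I+\tilde U\tilde U')^{-1}\succeq I-\Pi_*.$$

Adding the two lower bounds gives $A^{1/2}(4LJ^{-1}+WW')A^{1/2}\succeq I/2$, that is, $\hat P\preceq Q$. By Lemma 7,

$$\operatorname{tr}(\hat P^{-1}Q)\le4096L\lambda m+16M\le\hat\tau\le cL\lambda_*m\le c\Lambda L^3\tau_m.$$

Finally, $\hat P^{-1}-8LC$ has rank at most $M+M_1$, so $\hat P\in\mathcal P_{M+M_1}$.

*Step 5: probability and cost.* Stop the process at the first failure of one of the events used above. Until then, Step 2 supplies the hypothesis of Lemma 7. Lemma 7 supplies that of Lemma 8, which in turn supplies that of Lemma 9. We use at most $2T+R+2\le3T$ likely events. By Lemma 8, the stopped sum of the $\omega_t$ has mean at most $3\epsilon_0^2LT$. It therefore exceeds $10^{-5}$ with probability at most $0.03\delta$. The total failure probability is below $\delta$.

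On the remaining event, $\bar\tau\le cLT\tau_m$ in every round. Each solver call then reads at most $c\mu L^2T\sqrt{p\tau_m}/\delta$ observations. There are at most $cTL^2$ calls and $cT$ batches, which gives (5). At any time the algorithm holds a constant number of $p\times O(m)$ and $O(m)\times O(m)$ matrices. The dominant work per observation is to apply $J^{-1}$, by the Woodbury formula, and $UU'$ to $M$ vectors. This costs $O(m^2p)$. ∎

**Proof of Theorem 2** Condition on the run of Algorithm 2, on the event $\mathcal D$. By (6), Lemma 3 applies with $H=Q$. The input of the solver in (4) is $-Q(\beta-\beta_*)+\zeta$, where $\zeta$ is an average of $b$ conditionally independent mean-zero terms.

Let $\rho=(\mathbb E\|\beta-\beta_*\|_Q^2)^{1/2}$. Assumption 1 and (8) give $(\mathbb E\|\zeta\|_{Q^{-1}}^2)^{1/2}\le\sqrt{p/b}\,(\sigma+\sqrt\mu\,\rho)$. By Lemma 3, one step replaces $\rho$ by at most

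$$\big(\epsilon+2\sqrt{\mu p/b}\big)\rho+(1+\epsilon)\,\sigma\sqrt{p/b}.\tag{15}$$

In the first $\bar k$ steps, the coefficient of $\rho$ is at most $1/2$. After these steps,

$$\rho\le2^{-\bar k}\|\beta_0-\beta_*\|_Q+5\sigma\sqrt{\frac p{\eta n}}\sum_{i\ge0}2^{-i/2}\le2^{-\bar k}\|\beta_0-\beta_*\|_Q+18\sigma\sqrt{\frac p{\eta n}}.$$

They read at most $\eta n/8+c\bar kn_*$ observations, so the maximality of $\bar k$ gives $\bar k\ge\eta n/(cn_*)$.

The last solver call reads at most $cn_*/\eta^5$ observations. For $n\ge cn_*/\eta^6$ with $c$ large, the three stages therefore fit in the budget. Since $n_*\ge\mu p$, the coefficient of $\rho$ in the last step is at most $\eta^2/100$. The noise term of that step is at most $(1+\eta/200)(1+\eta/2)\sigma\sqrt{p/n}$. Substituting into (15) gives (7). ∎

## Appendix C. Technical Lemmas

Let $I_{-j}$ be the identity matrix with its $j$th diagonal entry set to zero.

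**Lemma 4**

*(a) For $A\succeq0$, $u_j(A,\lambda)\le A_{jj}/\lambda$. If $A_1,A_2\succeq0$ and $A_1+\lambda I_{-j}\succeq t(A_2+\lambda I_{-j})$ with $0<t\le1$, then $u_j(A_1,\lambda)\ge t\,u_j(A_2,\lambda)$.*

*(b) The ratio $u_j(A(C),\lambda)/C_{jj}$ is nonincreasing in $C$ and in $\lambda$.*

*(c) If $[CD_*]_{jj}\le t$ for all $j\in\mathcal I$, then $\sum_{j\in\mathcal I}u_j(A(C),\lambda)\le m+2t\tau_m/\lambda$.*

**Proof** Let $s_j=\min\{w'(A+\lambda I_{-j})w:w_j=1\}$. Then $[(A+\lambda I)^{-1}]_{jj}=1/(s_j+\lambda)$, so $u_j=s_j/(s_j+\lambda)$. This gives (a). Part (b) follows from $u_j/C_{jj}=[(C+\lambda Q^{-1})^{-1}]_{jj}$.

For (c), restricting the support of $w$ to $\mathcal I$ can only increase $s_j$. So the sum is at most $d(A_{\mathcal I\mathcal I},\lambda)$. The eigenvalues of $A_{\mathcal I\mathcal I}$, in decreasing order, are dominated by those of $tQ^{1/2}D_*^{-1}Q^{1/2}$. This matrix differs from $tQ^{1/2}P_*^{-1}Q^{1/2}$ by a matrix of rank at most $m$. By interlacing and (10), its eigenvalues after the first $m$ sum to at most $2t\tau_m$. Now use $a/(a+\lambda)\le\min(1,a/\lambda)$. ∎

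**Lemma 5** *There are nonnegative functions $\pi_j(C)$ and $f_j(C)$, with $\sum_j\pi_j\le m$ and $\sum_jf_j\le2(N+1)/K$, that have two properties.*

*(a) If $[CD_*]_{jj}\ge K$, then $\ell_j\le8\pi_j+f_j$.*

*(b) If $\tilde C\succeq C$ and $\tilde C_{jj}\le2C_{jj}$, then $\pi_j(C)\le2\pi_j(\tilde C)$.*

**Proof** Let $\mathcal B$ be the $Q$-orthogonal complement of $\ker\Gamma_*$, so $\dim\mathcal B\le m$. Let $\bar D$ be the entrywise minimum of $C^{-1}$ and $D_*$. Let $\pi_j$ be the $j$th diagonal entry of the orthogonal projector onto $\bar D^{1/2}\mathcal B$. Then $\sum_j\pi_j\le m$, and

$$\pi_j=\max\{\bar D_{jj}b_j^2:\ b\in\mathcal B,\ b'\bar Db\le1\}.$$

Passing from $C$ to $\tilde C$ decreases $\bar D$, and decreases $\bar D_{jj}$ by a factor of at most 2. This proves (b).

Let $z\sim\mathcal N(0,I)$ and $v=C^{1/2}G^Lz$. Then $\ell_j=\mathbb Ev_j^2/C_{jj}$, and both $\|v\|_{C^{-1}}$ and $\|v\|_Q$ are at most $|z|$. Moreover, $\mathbb E\|v\|_Q^2=\operatorname{tr}(AG^{2L})\le N+1$, because each eigenvalue of $A$ above 1 contributes at most $2^{1-2L}\le1/p$.

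Write $v=b+y$ with $b\in\mathcal B$ and $y\in\ker\Gamma_*$. By (10), $\|y\|_{D_*}\le\|y\|_Q\le\|v\|_Q$. Hence

$$\|b\|_{\bar D}\le\|v\|_{C^{-1}}+\|y\|_{D_*}\le2|z|.$$

The linear map $z\mapsto\bar D^{1/2}b$ thus has norm at most 2, and its range lies in $\bar D^{1/2}\mathcal B$. It follows that $\bar D_{jj}\mathbb Eb_j^2\le4\pi_j$.

Set $f_j=(2/K)[D_*]_{jj}\mathbb Ey_j^2$, so that $\sum_jf_j\le2(N+1)/K$. If $[CD_*]_{jj}\ge K$, then $1/C_{jj}=\bar D_{jj}\le[D_*]_{jj}/K$. Part (a) now follows from $v_j^2\le2b_j^2+2y_j^2$. ∎

**Lemma 6** *Let $\phi(a)=(1+a)^{-2L}$, $\Psi(a)=\int_a^\infty\phi(s)\,ds/s$ and $\Phi(C)=\operatorname{tr}\Psi(A(C))$. If $\lambda_{\min}(A)\ge1/(2p\kappa)$, then $N/(2L)\le\Phi\le\Lambda N$. Multiplying $C_{jj}$ by $1+h$ for all $j\in\mathcal I$ lowers $\Phi$ by at least $h\sum_{j\in\mathcal I}\ell_j-3Lh^2N$.*

**Proof** Replacing $1/s$ by $1/(1+s)$ gives $\Psi(a)\ge\phi(a)/(2L)$. For $s\ge a$ we have $\phi(s)\le\phi(a)(1+a)/(1+s)$. Hence $\Psi(a)\le\phi(a)(1+a)\log(1+1/a)\le\Lambda\phi(a)$. Since $N=\operatorname{tr}\phi(A)$, the first claim follows.

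Let $C_{\mathcal I}$ be $C$ with the entries outside $\mathcal I$ set to zero. Put $E=Q^{1/2}C_{\mathcal I}Q^{1/2}$ and $B_t=Q^{1/2}CQ^{1/2}+tE$. The potential along the update is $\chi(t)=\operatorname{tr}\Psi(B_t)$. Let $\psi(a)=-\phi(a)/a$ be the derivative of $\Psi$. Then

$$\dot\chi(0)=\operatorname{tr}(\psi(B_0)E)=\sum_{j\in\mathcal I}[A\psi(A)]_{jj}=-\sum_{j\in\mathcal I}\ell_j.$$

Let $a_i$ be the eigenvalues of $B_t$, and write $\tilde E=B_t^{-1/2}EB_t^{-1/2}$ in the corresponding eigenbasis. Note that $0\preceq\tilde E\preceq I$. The Daleckii–Krein formula gives

$$\ddot\chi(t)=\sum_{i,k}a_ia_k\,\frac{\psi(a_i)-\psi(a_k)}{a_i-a_k}\,\tilde E_{ik}^2,$$

where the quotient is read as a derivative when $a_i=a_k$. For $a_i\le a_k$, the coefficient of $\tilde E_{ik}^2$ is

$$\phi(a_i)+a_i\,\frac{\phi(a_i)-\phi(a_k)}{a_k-a_i}\le(1+2L)\phi(a_i),$$

by the convexity of $\phi$. Each row of $\tilde E$ has norm at most 1. Hence $\ddot\chi(t)\le2(1+2L)\operatorname{tr}\phi(B_t)\le6LN$ for $t\ge0$. Taylor's theorem completes the proof. ∎

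## Appendix D. Bounding the sampling errors with high probability

We use three published results.

- **Lower tail [16].** Under Assumption 3, the sample second moment of $n\ge c\mu(p+\log(2/\delta_1))$ observations satisfies $\hat A\succeq A/2$ with probability at least $1-\delta_1$.
- **Gaussian covariance [11].** There is an absolute $c_0>0$ with the following property. Let $\sqrt k\,U$ have $k$ independent $\mathcal N(0,\Sigma)$ columns. Let $\Omega\succeq\Sigma$ be positive definite, with $\operatorname{tr}(\Omega^{-1}\Sigma)\le c_0k$. Then $-\Omega/8\preceq UU'-\Sigma\preceq\Omega/8$ with probability at least $1-3e^{-c_0k}$. This is the effective-rank bound of [11], applied to $\Omega^{-1/2}U$.
- **Matrix Chernoff [20].** Let $\Pi_1,\dots,\Pi_R$ be independent orthogonal projectors on $\mathbb R^p$ with $\mathbb E\Pi_i\preceq sI$. For $t\ge es$, we have $\mathbb P(\|R^{-1}\sum_i\Pi_i\|\ge t)\le p(es/t)^{tR}$.

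Since $M\ge c_1L$, we can take $c_1$ so large that $p+1$ uses of the Gaussian bound with $k\ge M$ fail with total probability at most $\delta/(20T)$.

Assumption 3 and Minkowski's inequality give $\mathbb E(x'Bx)^2\le\mu(\operatorname{tr}BA)^2$ for $B\succeq0$. In particular, a batch satisfies $\mathbb E\|A^{-1/2}\hat AA^{-1/2}-I\|_F^2\le\mu p^2/n_0$. The same bound holds on any fixed subspace, with its dimension in place of $p$.

Fix $B\succeq0$ and a subspace $\mathcal V$ of dimension at most $M$. For large $c_3$, the lower tail bound and Chebyshev's inequality show that, with probability at least $1-\delta/(20T)$,

$$A/2\preceq\hat A\preceq(2p/m)A,\qquad\operatorname{tr}(A^{-1}\hat A)\le2p,\tag{16}$$

$$\operatorname{tr}(B\hat A)\le2\operatorname{tr}(BA),\qquad v'\hat Av\le2v'Av\ \text{ for all }v\in\mathcal V.\tag{17}$$

**Lemma 7** *If $d(A,\lambda_*)\le4m$, then it is likely that lines 2(a) and 2(b) produce*

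$$\lambda\le\lambda_*,\qquad\hat u_j\ge u_j(A,\lambda_*)/4\ \text{ for all }j,\qquad J\preceq I+A,\qquad\operatorname{tr}(J^{-1}A)\le512\lambda m.$$

**Proof** Condition on a batch that satisfies (16) and (17) with $B=(A+\lambda_*I)^{-1}$. Then $d(\hat A,\lambda_*)\le2\operatorname{tr}(B\hat A)\le16m$. Let $\lambda_0$ be the least real number at least $3p/m$ with $d(\hat A,\lambda_0)\le65m$. Thus $\lambda_0\le\lambda_*$.

The columns of $\sqrt MF$ are independent $\mathcal N(0,\hat A)$ vectors. For each $j$, take $\Omega=\hat A+\lambda_0I_{-j}$. The matrix $\hat A^{1/2}(\Omega^{-1}-(\hat A+\lambda_0I)^{-1})\hat A^{1/2}$ has rank one and lies between $0$ and $I$. So $\operatorname{tr}(\Omega^{-1}\hat A)\le65m+1$, and the Gaussian bound applies. It shows that $FF'+sI_{-j}$ and $\hat A+sI_{-j}$ are within a factor of 2 of each other, for all $j$ and all $s\ge\lambda_0$. By Lemma 4(a), so are $u_j(FF',s)$ and $u_j(\hat A,s)$.

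Taking $s=\lambda_*$ gives $d(FF',\lambda_*)\le32m$, so $\lambda\le\lambda_*$. If $\lambda_0>3p/m$, then $d(\hat A,\lambda_0)=65m$, and so $d(FF',\lambda_0)>32m$. Hence $\lambda\ge\lambda_0$ in every case. With (16), we obtain

$$FF'+\lambda I_{-j}\succeq\tfrac14(A+\lambda I_{-j})\quad\text{for all }j.$$

This gives $\hat u_j\ge u_j(A,\lambda)/4\ge u_j(A,\lambda_*)/4$. It also gives $J\succeq(I+A/\lambda)/4$, so

$$\operatorname{tr}(J^{-1}A)\le4\lambda\,d(A,\lambda)\le16\lambda\sum_j\hat u_j\le512\lambda m.$$

Finally, take $\Omega=(2p/m)A$, for which $\operatorname{tr}(\Omega^{-1}\hat A)\le m$. The Gaussian bound gives $FF'\preceq(3p/m)A\preceq\lambda A$, so $J\preceq I+A$. ∎

The next lemma bounds the error of the filter relative to $N$, which can be far smaller than $p$. As in [22], we compare the iterates with an auxiliary sequence driven by the same observations.

**Lemma 8** *Given the conclusions of Lemma 7, each $S=S_i$ in line 2(c) satisfies*

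$$\mathbb E\|S-G^L\|_F^2\le3\epsilon_0^2L(N+1),\qquad\mathbb E|(S-G^L)v|^2\le3\epsilon_0^2L|v|^2\quad\text{for all }v.$$

**Proof** We have $J\preceq I+A$ and $\operatorname{tr}(J^{-1}(I+A))\le p+512\lambda m\le\bar\tau$. So Lemma 3 applies with $H^{-1}=G$. Let $\tilde S$ be the product of the $L$ maps $g\mapsto G(g+\xi)$, in which the residuals $r$ are dropped. Its iterates are

$$v_i=G^iv_0+\sum_{k<i}G^{i-k}\xi_k,$$

and the terms of this sum are uncorrelated. Put $\varrho=\epsilon_0^2/(2p)$ and $t_k=\mathbb E[v_k'Gv_k]$. By (9), $\mathbb E\xi_k\xi_k'\preceq\varrho t_kA$.

First take $v_0\sim\mathcal N(0,I)$, and write $g_k=\operatorname{tr}G^k$. We have $\operatorname{tr}(G^{k+1}A)\le g_k$. Chebyshev's sum inequality gives $g_ig_k\le p\,g_{i+k}$. Now

$$t_i\le g_{2i+1}+\varrho\sum_{k<i}t_k\,g_{2(i-k)}.$$

Since $2\varrho pL\le1$, induction gives $t_i\le2g_{2i+1}$ for $i\le L$. Therefore

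$$\mathbb E\|\tilde S-G^L\|_F^2\le2\varrho\sum_{k<L}g_{2k+1}\,g_{2(L-k)-1}\le2\varrho pL\,g_{2L}=\epsilon_0^2LN.$$

Next take a fixed $v_0=v$. Then $\mathbb E|v_i|^2\le(1+\varrho p)^i|v|^2\le2|v|^2$, and hence $\mathbb E|(\tilde S-G^L)v|^2\le\epsilon_0^2L|v|^2$.

It remains to restore the residuals. By (9), a true call multiplies the root mean square norm of its input by at most $1+\epsilon_0^2/2$. It differs from the auxiliary call by at most $\epsilon_0^2/(9p)$ times that norm. Telescoping over the $L$ calls gives

$$\big(\mathbb E|(S-\tilde S)v|^2\big)^{1/2}\le\frac{\epsilon_0^2L}{3p}|v|.$$

Summing squares over a basis bounds $\mathbb E\|S-\tilde S\|_F^2$ by $\epsilon_0^2L/9$. Both claims follow. ∎

The last lemma turns a mean square bound for each fixed vector into a bound for all vectors at once, without increasing the memory.

**Lemma 9** *Let $S_*$ be a fixed $p\times p$ matrix with $\|S_*\|\le1$. Let $S_1,\dots,S_R$ be independent, with $\mathbb E|(S_i-S_*)v|^2\le10^{-5}|v|^2$ for all $v$. Given these matrices and a random $\Sigma$, let $\sqrt k\,U$ have $k\ge M$ independent $\mathcal N(0,\Sigma)$ columns. Then it is likely that both of the following hold.*

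*(a) $\Sigma_{jj}/2\le[UU']_{jj}\le2\Sigma_{jj}$ for all $j$.*

*(b) If $\Sigma\succeq R^{-1}\sum_iS_iS_i'$ and $\operatorname{tr}\Sigma\le c_0k$, then $UU'\succeq\frac34S_*S_*'-\frac14I$.*

**Proof** Part (a) is the Gaussian bound in dimension one, applied to each row.

For (b), let $\Pi_i$ project onto the right singular vectors of $S_i-S_*$ whose singular values exceed $1/16$. Then $\mathbb E\Pi_i\preceq256\cdot10^{-5}I$. By the matrix Chernoff bound, $R^{-1}\sum_i\Pi_i\preceq I/8$ except with probability $p\,2^{-R/8}\le\delta/(20T)$.

For any $w$, put $y_i=(I-\Pi_i)S_*'w$. Then

$$|S_i'w|^2\ge2w'S_iy_i-|y_i|^2=|y_i|^2+2w'(S_i-S_*)y_i\ge|y_i|^2-|w|^2/8.$$

Averaging over $i$ gives $\Sigma\succeq\frac78S_*S_*'-\frac18I$. The Gaussian bound with $\Omega=\Sigma+I$ gives $UU'\succeq\frac78\Sigma-\frac18I$. Combining these two inequalities proves (b). ∎
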